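# On the reach of the Q-hierarchy in learning geometrical concepts from texts

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks which geometrical concepts can be learned from texts by a finite sequence of simple strategies. Fix a set of admissible slopes and a number $k$. Draw $k$ lines with admissible slopes, and keep the integer points in some of the resulting regions. The figure obtained need not be convex or connected, and it may lie anywhere in the plane. Suppose that some class of such figures is learnable. Can the learning be organized in a fixed number of stages, each of which moves one integer in one direction and hands its result to the next? For a dense set of slopes this fails already for angles. We show that, when reductions may use an oracle, angles are the only figures that need to be checked.

The question comes from three lines of work.

a) *Intrinsic complexity* compares learning problems by reductions [FKS95, JS96].

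b) Jain, Kinber and Wiehagen [JKW01] composed the strategies $INIT$ and $COINIT$ into a hierarchy of *$Q$-classes*. They also showed that a dense chain of languages is complete.

c) Jain and Kinber [JK99] added the strategy $HALF$ and used the hierarchy to measure open semi-hulls, open hulls, and their complements. They proposed extending this to hulls that do not lean on the axes and to unions of hulls, and they suggested $Q$-classes as a general scale for hard classes.

The upper bounds of [JK99] come from a separate construction for each of four planar families. We treat all learnable classes of bounded complexity together, in every dimension. Let $S$ be a set of integer normal directions in $Z^m$. An *$(S,k)$-figure* is a Boolean combination of $k$ half-spaces with normals in $S$, possibly confined to an affine subspace. In the plane, let $\rho(S)$ be the Cantor–Bendixson rank of the closure of the set of directions. In higher dimensions, take the supremum over planar sections. Our main result, Theorem 5, is the following trichotomy for strong reductions *that may use an oracle*.

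* If $\rho(S)$ is finite, then every learnable class of $(S,k)$-figures is reducible to a $Q$-class. For fixed $m$, the length of $Q$ is polynomial in $k$ and $\rho(S)$.
* If $\rho(S)$ is an infinite ordinal, then every such class is reducible to a scattered chain, that is, to a transfinite analogue of a $Q$-class. But the angles with normals in $S$ are reducible to no $Q$-class.
* Otherwise these angles form a complete class.

For arbitrary $S$ the oracle cannot be removed. It can be removed if $S$ is *tame*, which roughly means that $S$ has finite rank and rational limit directions, all given effectively. Then the length of $Q$ is linear in $k$, and linear growth is necessary. Finite sets and the slope sets of [JK99] are tame. Consequently, translated hulls and unions of boundedly many hulls lie within the $Q$-hierarchy, under ordinary reductions, whenever they form a learnable class. Finally, again allowing oracles, we find a least learnable class beyond all scattered chains. It is not complete.

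We use the topological view of strong reductions developed by de Brecht and Yamamoto [dBY10]. Cantor–Bendixson analysis was applied to mind changes by Luo and Schulte [LS06]. They use the topology of positive data, whereas we take derivatives in Cantor space, which also handles classes with no mind change bound. Our last theorem is related to the result of Bonnet and Pouzet [BP69] that a partial order without dense chains has a scattered linear extension. It shows that learning has an obstruction weaker than a dense chain.

Sections 2 and 3 fix notation and define the rank of a class. Section 4 proves general upper bounds. Section 5 defines figures. Section 6 proves the main upper bound, and Section 7 gives its recursive version. Section 8 contains the lower bounds and the trichotomy. Section 9 treats arbitrary classes beyond the hierarchy.

## 2 Notation and Preliminaries

$N$ and $Z$ denote the natural numbers and the integers. The order type of $N$ is $\omega$, and its reverse is $\omega^*$. A number $k$ also denotes the $k$-element order. Products of linear orders are lexicographic, with the first factor most significant. A countable linear order is *scattered* if it contains no copy of the rationals. By Hausdorff's theorem, these are the orders generated from finite ones by finite sums and sums indexed by $Z$. Each has countably many initial segments [Ros82].

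Languages are subsets of $N$ or of a set coded by $N$, such as $Z^m$. Two sets *differ below $n$* if they differ on one of the first $n$ points. A *text* for $L$ lists exactly the elements of $L$, possibly with pauses. A machine $\mathbf M$ *identifies* $L$ if its outputs converge to a grammar for $L$ on every text for $L$ [Gol67]. A *class* is a countable family of languages. It is *learnable* if one machine identifies all its members.

A finite sequence $\sigma$ over a set $p$ *stabilizes* $\mathbf M$ on $p$ if $\mathbf M(\sigma\tau)=\mathbf M(\sigma)$ for all sequences $\tau$ over $p$. Such a $\sigma$ exists if $\mathbf M$ identifies $p$ [BB75]. For any such $\sigma$, the output $\mathbf M(\sigma)$ is a grammar for every identified language between the content of $\sigma$ and $p$. Hence each member $L$ of a learnable class has a *tell-tale*: a finite $D\subseteq L$ such that no other member lies between $D$ and $L$. Conversely, a uniformly recursive class with computable tell-tales is learnable [Ang80].

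We use two topologies on families of sets.

* The *positive topology* has basic open sets $[D]=\{L\mid D\subseteq L\}$, for finite $D$. For classes, the words *open*, *neighborhood* and *continuous* refer to it. Note that ${\downarrow}L=\{L'\mid L'\subseteq L\}$ has an open complement.
* The *Cantor topology* is that of pointwise convergence. For families of sets, the words *compact*, *clopen*, *limit* and *closure* refer to it.

For a countable compact metric space $K$, let $|x|$ be the Cantor–Bendixson rank of $x\in K$. Let $\mathrm{cb}(K)$ be the largest such rank, which is attained at finitely many points. Put $\mathrm{cb}(\emptyset)=0$, and $\mathrm{cb}(K)=\infty$ for uncountable $K$. We use these standard facts.

* If $x_i\to x$ and $x_i\ne x$, then $|x_i|<|x|$ for large $i$.
* Compact subsets and continuous images do not increase $\mathrm{cb}$. Finite unions give the maximum. Finite ranks are subadditive under products.
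* If $K$ maps continuously to a space of finite rank $a$, with fibres of rank at most $b\in N$, then $\mathrm{cb}(K)+1\le(a+1)(b+1)$.

A nonempty polyhedron is the sum of a polytope and its recession cone [Sch86]. So if this cone lies in a rational subspace, then the integer points of the polyhedron lie in finitely many translates of that subspace.

## 3 Reductions and $Q$-classes

**Definition 1** [JS96] $\mathcal L_1\le^{\mathbf{TxtEx}}\mathcal L_2$ if there are recursive operators $\Theta,\Psi$ such that every $L\in\mathcal L_1$ has an $L'\in\mathcal L_2$ with two properties. First, $\Theta$ turns every text for $L$ into a text for $L'$. Second, $\Psi$ turns every sequence converging to a grammar for $L'$ into a sequence converging to a grammar for $L$.

**Definition 2** $\mathcal L_1\le_c\mathcal L_2$ if there is a continuous injection from $\mathcal L_1$ into $\mathcal L_2$.

A learnable class is *complete* for a reducibility if every learnable class is reducible to it.

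**Proposition 1** (cf. [dBY10]) *For classes of r.e. languages, $\mathcal L_1\le_c\mathcal L_2$ iff Definition 1 holds with operators recursive in some oracle.*

PROOF. Given $\Theta,\Psi$, the map $L\mapsto L'$ is injective because of $\Psi$. It is continuous because $\Theta$ produces each output from a finite sequence, and that sequence begins a text for every language containing its content.

Conversely, let $f$ be a continuous injection. Put into the oracle all pairs $(D,x)$ such that $x\in f(L)$ for every $L\in\mathcal L_1\cap[D]$. Add a table sending each grammar for $f(L)$ to a fixed grammar for $L$. These data compute $\Theta$ and $\Psi$. ∎

Thus our non-reducibility results for $\le_c$ also hold for $\le^{\mathbf{TxtEx}}$.

**Definition 3** For a countable linear order $A$, let $\mathrm{Ch}(A)=\{\{b\mid b\le a\}\mid a\in A\}$. Associate $\omega,\omega^*,Z$ with $INIT, COINIT, HALF$, respectively. For a sequence $Q$ of these symbols, $\mathcal L^Q$ is $\mathrm{Ch}$ of the product of the associated orders.

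These are the $Q$-classes of [JK99, Definitions 9–11]. A continuous injection into $\mathrm{Ch}(A)$ amounts to an injection $f$ into $A$ for which every class $\{L\mid f(L)\ge a\}$ is open. In the other direction, $\mathrm{Ch}(A)\le_c\mathcal L$ iff $A$ embeds in $(\mathcal L,\subset)$. There is a $\le^{\mathbf{TxtEx}}$-complete class of the form $\mathrm{Ch}(A)$, with $A$ dense [JKW01].

**Definition 4** A family is the *$A$-sum* of subfamilies $(\mathcal L_a)_{a\in A}$ if they partition it and each $\bigcup_{b\ge a}\mathcal L_b$ is open in it. Empty parts are allowed.

**Definition 5** Finite classes have rank $0$. For a countable ordinal $\alpha>0$, we have $\mathrm{rk}(\mathcal L)\le\alpha$ iff $\mathcal L$ is a finite sum of $Z$-sums of classes of rank less than $\alpha$. If there is no such $\alpha$, then $\mathrm{rk}(\mathcal L)=\infty$.

A sum of sums is a sum along the composed order. In particular, finite sums do not raise the rank.

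**Proposition 2**

*(a) $\mathcal L_1\le_c\mathcal L_2$ implies $\mathrm{rk}(\mathcal L_1)\le\mathrm{rk}(\mathcal L_2)$.*

*(b) For $r\in N$, $\mathrm{rk}(\mathcal L)\le r$ iff $\mathcal L\le_c\mathrm{Ch}(k\times Z^r)$ for some $k$.*

*(c) $\mathrm{rk}(\mathcal L)<\infty$ iff $\mathcal L\le_c\mathrm{Ch}(A)$ for some scattered $A$.*

*(d) $\mathrm{rk}(\mathcal L)\le\alpha$ if $\mathrm{rk}(\mathcal L\cap{\downarrow}L)<\alpha$ for all $L\in\mathcal L$. The same holds if every member has a neighborhood of rank less than $\alpha$.*

*(e) Removing finitely many members from a learnable class does not change its rank.*

PROOF. Sums pull back along continuous maps, which gives (a). If each $\mathcal L_a\le_c\mathrm{Ch}(B_a)$, then their $A$-sum is reducible to $\mathrm{Ch}(\sum_aB_a)$. A finite class is a sum of singletons, along any linear extension of inclusion. Now (b) and (c) follow by induction, using (a) and Hausdorff's theorem.

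For (d), list the given subclasses and remove from each its predecessors. This gives an $\omega$-sum in the first case and an $\omega^*$-sum in the second.

For (e), a tell-tale for $L$ shows that $\mathcal L$ is the sum of $(\mathcal L\cap{\downarrow}L)-\{L\}$, $\{L\}$ and $\mathcal L-{\downarrow}L$, in this order. Both outer parts are subclasses of $\mathcal L-\{L\}$. ∎

So $\mathcal L\le_c\mathcal L^Q$ implies $\mathrm{rk}(\mathcal L)\le|Q|$. Conversely, a class of finite rank $r$ is $\le_c$-reducible to $\mathcal L^Q$ for $Q=(INIT,HALF^r)$, where the exponent denotes repetition.

## 4 Classes with a Small Closure

We first show how one $HALF$ stage separates the input from finitely many given sets $p_1,\dots,p_t$, called *pivots*. For a set $q$, put
$$J(q)=\{i\mid q\not\subseteq p_i\},\qquad u(q)=\max_{i\in J(q)}\min(q-p_i),$$
with $\max\emptyset=0$. For $J\ne\{1,\dots,t\}$, let $p_J=\bigcap_{i\notin J}p_i$, and call the sets $p_J$ *exceptional*. Put $v(q)=\min(p_{J(q)}-q)$, or $v(q)=0$ if $J(q)=\{1,\dots,t\}$. Since $q\subseteq p_{J(q)}$, the value $v(q)$ is finite unless $q$ is exceptional.

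The proof of [JK99, Theorem 1] gives a recursive bijection $e:N^2\to Z$ that increases in its first argument and decreases in its second.

**Proposition 3** *The family of non-exceptional sets is a finite sum of $Z$-sums of the level sets of $(J,v,u)$. Every member of a level set differs from every pivot below $\max(u,v)+1$.*

PROOF. Each condition $i\in J(q)$ is open. Ordering the values of $J$ by a linear extension of inclusion therefore gives a finite sum. For fixed $J$, the conditions $v(q)\ge n$ and $u(q)\le n$ are open. So the level sets of $e(v,u)$ form a $Z$-sum. The last assertion follows from the definitions. ∎

**Theorem 1** *Let $\mathcal L$ be learnable. Let $f$ be a continuous, finite-to-one map from $\mathcal L$ to the subsets of a countable set. Suppose that the closure $K$ of $f(\mathcal L)$ is countable. Then $\mathrm{rk}(\mathcal L)\le\mathrm{cb}(K)$.*

PROOF. Use induction on $\alpha=\mathrm{cb}(K)$. If $\alpha=0$, then $\mathcal L$ is finite. Otherwise take the points of rank $\alpha$ as pivots. By Proposition 2(e), we may discard all $L$ with $f(L)$ exceptional. Pull back the sums of Proposition 3 along $f$. The image of each part has a closure that omits all pivots, so each part has rank less than $\alpha$. ∎

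**Corollary 1** *Let $\mathcal L=\mathcal L_1\cup\mathcal L_2$ be learnable. If both parts have rank less than $\infty$, then so does $\mathcal L$. If both ranks are finite, then $\mathrm{rk}(\mathcal L)\le\mathrm{rk}(\mathcal L_1)+\mathrm{rk}(\mathcal L_2)$.*

PROOF. Take $f_i:\mathcal L_i\to A_i$ from Proposition 2(b) or (c). For $L\in\mathcal L$, put
$$g_i(L)=\{a\mid\text{for some finite }D\subseteq L,\ f_i\ge a\text{ on }\mathcal L_i\cap[D]\}.$$
Then $g_i$ is continuous, its values are initial segments of $A_i$, and it is injective on $\mathcal L_i$. Apply Theorem 1 to the disjoint union of $g_1$ and $g_2$, which is at most two-to-one.

A scattered order has countably many initial segments, which gives the first assertion. For the second, note that a non-isolated initial segment of $B\times Z$ is a union of copies of $Z$. By induction, the space of initial segments of $k\times Z^r$ has $\mathrm{cb}\le r$. ∎

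For recursive reductions we need an effective form of finite Cantor–Bendixson rank.

**Definition 6** A *$0$-cover* of a family is a finite list of recursive sets, given by decision programs, that includes all its members. An *$(r+1)$-cover* consists of a finite list of recursive sets and a program. For each $n$, the program produces an $r$-cover of the members that differ below $n$ from every listed set.

**Proposition 4** *The following hold uniformly.*

*(a) A finite union of families with $r$-covers has an $r$-cover. An $r$-cover yields an $(r+1)$-cover.*

*(b) If $\mathcal K_i$ has an $r_i$-cover and $\varphi$ is a Boolean operation, then $\{\varphi(q_1,\dots,q_k)\mid q_i\in\mathcal K_i\}$ has an $(r_1+\dots+r_k)$-cover.*

*(c) Let $\mathcal K$ have an $a$-cover. Suppose that for each $n$ we can compute a $b$-cover of the members of $\mathcal H$ that differ below $n$ from every member of $\mathcal K$. Then $\mathcal H$ has an $(a+b+1)$-cover.*

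PROOF. (a) Concatenate the lists and use induction. For the second assertion, use the empty list.

(b) Use induction on $\sum r_i$. List the values of $\varphi$ on tuples of listed sets. If $\varphi(q_1,\dots,q_k)$ differs below $n$ from all these values, then some $q_i$ differs below $n$ from all sets in the $i$-th list. Such $q_i$ have an $(r_i-1)$-cover, and (a) applies.

(c) Use induction on $a$, and take the list of $\mathcal K$. Let $\mathcal H_n,\mathcal K_n$ consist of the members that differ below $n$ from all listed sets. If $a=0$, then $\mathcal H_n$ has a $b$-cover. Otherwise, a member of $\mathcal H_n$ that differs below $n'$ from all of $\mathcal K_n$ differs below $\max(n,n')$ from all of $\mathcal K$. By induction, $\mathcal H_n$ has an $(a+b)$-cover. ∎

**Theorem 2** *If $\mathcal L$ is learnable and has an $r$-cover, then $\mathcal L\le^{\mathbf{TxtEx}}\mathcal L^Q$ for $Q=(INIT,HALF^r)$.*

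PROOF. We follow Theorem 1. The difficulty is that we cannot tell which exceptional sets belong to $\mathcal L$. We deal with it by a search for stabilizing sequences, as in [Ang80].

A *placement* of a class in a recursive order $A$ is a map $g$ into $A$ together with two objects:

* an r.e. set of *axioms* $(D,a)$ such that $g(L)$ is the greatest $a$ occurring in an axiom with $D\subseteq L$;
* a partial limit recursive *decoder* that sends $g(L)$ to a grammar for $L$.

A placement gives a $\le^{\mathbf{TxtEx}}$-reduction to $\mathrm{Ch}(A)$. Here $\Psi$ finds the greatest element of a segment in the limit and decodes it.

Fix $\mathbf M$ identifying $\mathcal L$. By induction on $r$, we place any subclass having an $r$-cover in some $k\times Z^r$, uniformly in the cover. Use the listed sets as pivots. For $r=0$, take $g(L)=J(L)$. This can be decoded, because $L=p_{J(L)}$.

Let $r>0$. Let $c_J$ be the least $c$ such that some sequence of length at most $c$ over $p_J\cap[0,c)$ stabilizes $\mathbf M$ on $p_J$. Put $c_J=\infty$ if there is none. The condition $c_J>c$ is r.e. If $c_J$ is finite, then the first witnessing sequence $\sigma_J$ is computable in the limit. Put
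$$v'(L)=\min(2v(L)+1,\ 2c_{J(L)}),$$
with $v'(L)=1$ if $J(L)$ contains all indices. This value is finite. Indeed, $v(L)=\infty$ implies $L=p_{J(L)}$, and then $\mathbf M$ identifies $p_{J(L)}$.

For fixed $J$, the conditions $v'\ge n$ and $u\le n$ are witnessed by r.e. collections of finite subsets. Hence the map $L\mapsto(J(L),e(v'(L),u(L)))$ has an r.e. set of axioms. Consider one of its level sets.

*Case 1: $v'$ is even.* Each member lies between $p_J\cap[0,c_J)$ and $p_J$, so it has grammar $\mathbf M(\sigma_J)$. Place the level set at a single point, with this decoder.

*Case 2: $v'=2v+1$.* Each member differs from all pivots below $\max(u,v)+1$. The cover supplies an $(r-1)$-cover, and induction supplies a placement.

Combine each axiom $(D,(J,a))$ with each axiom $(D',b)$ of level $(J,a)$ to form $(D\cup D',(J,a,b))$. Axioms from levels below that of $L$ give smaller values, and those from higher levels never apply to $L$. So this is a placement.

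Each level is placed in $k_{J,a}\times Z^{r-1}$, with $k_{J,a}\ge1$ computable. The combined order is therefore recursively isomorphic to $2^t\times Z^r$. ∎

## 5 Definitions for Figures and some Propositions

Fix $m\ge2$. Let $S$ be a nonempty set of nonzero integer linear forms on $Z^m$, closed under negation. A *flat* is the set of integer points in the affine hull of a nonempty subset of $Z^m$.

**Definition 7** An *$S$-half-space* is a set $\{x\in Z^m\mid s(x)\ge c\}$, with $s\in S$ and $c\in Z$. An *$(S,k)$-figure* is the intersection of a flat with a Boolean combination of $k$ $S$-half-spaces.

The flat may be all of $Z^m$. Write $P_s=\{x\in Z^m\mid s(x)\ge0\}$.

**Definition 8** $ANGLE^S$ consists of the sets $V\cap P_s\cap P_{s'}$, where $s,s'\in S$ and $V$ is a two-dimensional flat through $0$.

This is a class of $(S,2)$-figures. It is learnable: conjecture the integer points of the convex cone generated by the data.

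**Definition 9** For a flat $V$ through $0$, restrict the forms in $S$ to $V$, discard those that vanish, and scale the others to norm $1$. Let $\mathrm{Dir}(V)$ be the Euclidean closure of the resulting set. Put
$$\rho(S)=\sup\{\mathrm{cb}(\mathrm{Dir}(V))\mid\dim V=2\}.$$

There are countably many flats, so $\rho(S)$ is a countable ordinal or $\infty$. In the plane, finitely many slopes give $\rho=0$. A sequence of distinct slopes converging to $0$, or to $\sqrt2$, gives $\rho=1$.

Let $\Sigma$ be the closure of $\{P_s\mid s\in S\}$. Part (b) below is the familiar lexicographic description of orders on $Z^m$ (cf. [Rob85]).

**Proposition 5**

*(a) If $\rho(S)<\infty$, then $\Sigma$ is countable. If $\rho=\rho(S)$ is finite, then $\mathrm{cb}(\Sigma)<(m\rho+1)^m$.*

*(b) Every $P\in\Sigma$ equals $\{x\mid(\ell_1(x),\dots,\ell_m(x))\ge_{lex}0\}$ for some real linear forms $\ell_i$.*

PROOF. Let $V$ be a flat through $0$, with basis $e_1,\dots,e_d$. Consider the compact part of $\mathrm{Dir}(V)$ on which $|\ell(e_i)|$ is largest for a given $i$. There $\ell$ is determined by its normalized restrictions to the $d-1$ planes spanned by $e_i$ and another basis vector. These restrictions depend continuously on $\ell$. So $\mathrm{Dir}(V)$ is countable if $\rho<\infty$, and $\mathrm{cb}(\mathrm{Dir}(V))\le m\rho$ if $\rho$ is finite.

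Let $\Sigma_V$ be the closure of $\{P_s\cap V\mid s\in S\}$. Let $K$ be the closure of the set of pairs (normalized $s|_V$, $P_s\cap V$), for $s$ not vanishing on $V$. Then $\Sigma_V$ consists of the second projection of $K$ and possibly $V$ itself.

If $(\ell,P)\in K$, then $P$ contains the points with $\ell>0$ and omits those with $\ell<0$. The remaining points form a flat $V'$ of smaller dimension, and $P\cap V'\in\Sigma_{V'}$. Thus the fibre of $K$ over $\ell$ embeds in $\Sigma_{V'}$. Both assertions follow by induction on $d$. ∎

For $P$ of the form in (b), let $\mathrm{Up}(P)=\{h\subseteq Z^m\mid h+P\subseteq h\}$. Every half-space with form $s$ belongs to $\mathrm{Up}(P_s)$. The condition $h\in\mathrm{Up}(P)$ is preserved under limits of pairs $(P,h)$.

**Proposition 6** *For $h\in\mathrm{Up}(P)$ there are reals $c_i$ such that membership of $x$ in $h$ depends only on the signs of the numbers $\ell_i(x)-c_i$.*

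PROOF. Let $c_1=\inf\ell_1(h)$. If this is infinite, then $h$ is empty or everything. Otherwise $h$ contains all points with $\ell_1>c_1$ and none with $\ell_1<c_1$. Repeat with $\ell_2$ on the points where $\ell_1=c_1$, and so on. On a set where all $\ell_i$ are constant, $h$ contains everything or nothing. ∎

## 6 $Q$-classes to Which Classes of Figures Are Reducible

Throughout this section, $\rho(S)<\infty$.

Theorem 1 cannot be applied directly. If slopes converge to $\sqrt2$, then every half-plane $y\ge\sqrt2x+c$ is a limit of $S$-half-planes, so the closure is uncountable. We will instead compare figures on a sparse test set, on which such offsets are discrete. Figures that agree on the test set differ by a set of lower dimension, and this allows an induction on dimension.

Call a set *$j$-small* if it is covered by finitely many flats of dimension at most $j$. Only $\emptyset$ is $(-1)$-small.

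Fix $k$ and a flat $A$, and put $n=2k$. Let $\mathcal R$ be the set of pairs $(\theta,G)$ such that $\theta=(P_1,\dots,P_n)\in\Sigma^n$ and
$$G=A\cap\varphi(h_1,\dots,h_n)$$
for some Boolean operation $\varphi$ and some $h_i\in\mathrm{Up}(P_i)$. Then $\mathcal R$ is compact, and so is its second projection $\mathcal G$. Let $\mathcal G_j$ consist of the $j$-small members of $\mathcal G$.

For each $P\in\Sigma$, fix forms as in Proposition 5(b). Let $\Lambda_\theta$ consist of the forms of $P_1,\dots,P_n$ and their negatives. It has at most $\lambda=2nm$ elements.

**Definition 10** A *$\theta$-cell* is specified by a flat $B$ and at most one constraint $\ell(x)>c$ or $\ell(x)\ge c$ for each $\ell\in\Lambda_\theta$, with $c$ real. It consists of the points of $B$ that satisfy the constraints. Its *weight* is
$$(1+\text{number of constraints})\,(\lambda+1)^{\dim B}.$$
Let $W_\theta(G)$ be the least total weight of a finite list of $\theta$-cells with union $G$.

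An arrangement of $nm$ hyperplanes in dimension $m$ has at most $(\lambda+1)^m$ faces. By Proposition 6, every $(\theta,G)\in\mathcal R$ therefore satisfies
$$W_\theta(G)\le\mu:=(\lambda+1)^{2m+1}.$$

The *cone* of a cell is the set of real vectors parallel to $B$ on which all forms in its constraints are nonnegative.

**Proposition 7** *Let $G$ be $j$-small. In a list of weight $W_\theta(G)$ with union $G$, the cone of each cell lies in a rational subspace of dimension at most $j$.*

PROOF. Let $E$ be a cell of the list, with flat $B$ and cone $C$. Call a constraint *active* if its form is not constant on $B$.

Suppose that every point of $E$ satisfies some active constraint with equality. The points of $B$ satisfying such an equality form a flat of smaller dimension, or the empty set. So $E$ is a union of at most $\lambda$ cells with the same constraints and with flats of smaller dimension. This lowers the weight, a contradiction.

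Thus some $x\in E$ satisfies all active constraints strictly. There is then an $\varepsilon>0$ such that $E$ contains every point of $B$ within distance $\varepsilon$ of $x+C$. Let $d\in C$. By Dirichlet's approximation theorem, there are arbitrarily large $t$ for which $x+td$ is within $\varepsilon$ of a point of $B$. Infinitely many of these approximations lie in one of the flats covering $G$. Dividing by $t$ shows that $d$ is parallel to that flat.

So $C$ is covered by finitely many rational subspaces of dimension at most $j$. Being convex, it lies in one of them. ∎

**Proposition 8** *For each $j$ with $0\le j\le m$, there is a set $T\subseteq Z^m$ with the following properties.*

*(a) Two figures that agree on $T$ have a $(j-1)$-small symmetric difference.*

*(b) Let $B$ be a flat of dimension $j$, and let $\ell\in\bigcup_\theta\Lambda_\theta$ be nonconstant on $B$. For every $c$, only finitely many $t\in T\cap B$ have $|\ell(t)|\le c$.*

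PROOF. A *$j$-orthant* is a set $a+Nb_1+\dots+Nb_j$, where all vectors are integral and the $b_i$ are independent. List the $j$-orthants as $O_1,O_2,\dots$, and let $B_i$ be the flat spanned by $O_i$. Since $\Sigma$ is countable, we can also list the forms in question as $\ell_1,\ell_2,\dots$. Choose $t_i\in O_i$ so that, for every $i'\le i$:

* $t_i\notin B_{i'}$, unless $B_{i'}=B_i$;
* $|\ell_{i'}(t_i)|\ge i$, unless $\ell_{i'}$ is constant on $B_i$.

The excluded points lie in finitely many slabs of bounded width in $B_i$. They have density zero in $O_i$, so the choice is possible. Let $T=\{t_1,t_2,\dots\}$. All but finitely many $t_i\in B$ have $B_i=B$, which gives (b).

For (a), the symmetric difference is a finite union of sets of integer points of rational polyhedra. If such a set is nonempty and the recession cone has dimension at least $j$, then the set contains a $j$-orthant and meets $T$. Otherwise the set is $(j-1)$-small. ∎

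For $G\in\mathcal G$, define the ordinal
$$\pi(G)=\max\{(\mu+1)\cdot|\theta|+(\mu-W_\theta(G))\mid(\theta,G)\in\mathcal R\},$$
where $|\theta|$ is the rank of $\theta$ in $\Sigma^n$. The maximum exists because the relevant $\theta$ form a compact set. The next proposition says that, among $j$-small sets, any small perturbation visible on $T$ lowers $\pi$.

**Proposition 9** *Fix $j$, and take $T$ from Proposition 8. Every $G\in\mathcal G_j$ lies in a clopen set $\Gamma_G$ such that*
$$G'\in\Gamma_G\cap\mathcal G_j\ \text{ and }\ G'\cap T\ne G\cap T\quad\Longrightarrow\quad\pi(G')<\pi(G).$$

PROOF. Otherwise there are $G_i\to G$ in $\mathcal G_j$ with $G_i\cap T\ne G\cap T$ and $\pi(G_i)\ge\pi(G)$. Let $\theta_i$ attain the maximum for $G_i$. Passing to a subsequence, assume $\theta_i\to\theta$. Then $(\theta,G)\in\mathcal R$.

For large $i$, $\theta_i\ne\theta$ would give $|\theta_i|<|\theta|$, and hence $\pi(G_i)<\pi(G)$. So we may assume $\theta_i=\theta$ for all $i$. It follows that
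$$W_\theta(G)\ge W_\theta(G_i).\tag{1}$$

Take a list of least weight for each $G_i$. The weights are bounded by $\mu$. Passing to a subsequence, assume that the lists have the same length, and that corresponding cells use the same forms and have flats of the same dimension. Assume also that corresponding flats and half-spaces converge as subsets of $Z^m$, and that corresponding constants converge in $[-\infty,\infty]$.

A limit of flats $B_i$ is empty or is a flat contained in almost all $B_i$. To see this, take a finite affine basis of the limit. So either the $B_i$ are eventually constant, or their limit is empty or has smaller dimension.

If the constants of a constraint tend to a finite $c$, then its limit is $\ell>c$ or $\ell\ge c$. If they tend to $-\infty$, the constraint disappears. If they tend to $+\infty$, the cell disappears.

Finite unions and intersections commute with limits. The limiting cells therefore describe $G$, and no cell gains weight. By (1), no cell loses weight. Hence all flats are eventually constant and all constants are bounded.

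After discarding finitely many $i$, each sequence of corresponding cells lies in one polyhedron whose recession cone is their common cone. By Proposition 7, all $G_i$ lie in one finite union of flats of dimension $j$.

Let $B$ be one of these flats, and consider a sequence of corresponding half-spaces, with form $\ell$. If $\ell$ is constant on $B$, then each half-space contains all or none of $B$. Otherwise, by Proposition 8(b), the half-spaces agree on all but a fixed finite part of $T\cap B$. In both cases, convergence implies that their traces on $T\cap B$ are eventually constant.

Thus $G_i\cap T$ is eventually constant, and so equals $G\cap T$. This is a contradiction. ∎

**Theorem 3** *Suppose $\rho(S)<\infty$, and let $\mathcal L$ be a learnable class of $(S,k)$-figures. Then $\mathrm{rk}(\mathcal L)<\infty$. If $\rho(S)$ is finite, then $\mathrm{rk}(\mathcal L)$ is bounded by a polynomial in $k$ and $\rho(S)$ that depends only on $m$.*

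PROOF. We give numerical bounds for finite $\rho(S)$. For infinite $\rho(S)$, read each bound on a rank as "less than $\infty$". This is legitimate because countably many countable ordinals have a countable bound.

Discard the empty figure. The dimension of the flat spanned by a figure splits $\mathcal L$ into a finite sum. Within each part, the figures spanning a given flat form an open subclass, so the part is a $Z$-sum of these subclasses. At the cost of one unit of rank, we may assume that all members span the same flat $A$. Then $F-L\in\mathcal G$ for all $F,L\in\mathcal L$.

For finite $\rho(S)$, all values of $\pi$ are less than
$$\gamma_0=(\mu+1)(n\cdot\mathrm{cb}(\Sigma)+1).$$
Put $b_{-1}=0$ and $b_j=\gamma_0(b_{j-1}+2)+1$. We prove by induction on $j$:

$(*_j)$ A subclass of $\mathcal L$ whose members have pairwise $j$-small symmetric differences has rank at most $b_j$.

Statement $(*_{-1})$ is trivial. Statement $(*_m)$, with Proposition 5(a), gives the theorem.

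Assume $(*_{j-1})$, and take $T$ for this $j$. Fix $F\in\mathcal L$. For $L\subseteq F$, call $F-L$ the *hole* of $L$.

**Claim 1** *Let $\Gamma$ be clopen, with $\pi<\gamma$ on $\Gamma\cap\mathcal G_j$. Let $\mathcal Y\subseteq\mathcal L\cap{\downarrow}F$ have all its holes in $\Gamma\cap\mathcal G_j$. Then $\mathrm{rk}(\mathcal Y)\le\gamma(b_{j-1}+2)$.*

PROOF. Use induction on $\gamma$. If $\gamma=0$, then $\mathcal Y$ is empty. Otherwise let $L\in\mathcal Y$ have hole $H$. We find a neighborhood of $L$ of small rank.

The set $\{G\in\mathcal G\cap\Gamma\mid G\subseteq H\}$ is compact and is contained in $\mathcal G_j$. Cover it by finitely many of the sets $\Gamma_G$ of its members. By compactness of $\mathcal G\cap\Gamma$, there is a finite set $D$, disjoint from $H$, such that every member of $\mathcal G\cap\Gamma$ disjoint from $D$ lies in this cover. So all holes of the neighborhood $\mathcal U=\mathcal Y\cap[D\cap F]$ of $L$ lie in the cover.

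Membership in the chosen sets $\Gamma_G$ depends on finitely many points. Split $\mathcal U$ by the traces of its members on these points. This gives a finite sum, along a linear extension of inclusion of traces. Each part has all its holes in a single $\Gamma_G$.

Write such a part as $\mathcal Y_0\cup\mathcal Y_1$, where $\mathcal Y_0$ consists of the members whose holes agree with $G$ on $T$. By Proposition 8(a) and $(*_{j-1})$,
$$\mathrm{rk}(\mathcal Y_0)\le b_{j-1}.$$

For $\mathcal Y_1$, use Proposition 3 with the single pivot $(F-G)\cap T$, and pull back along $L'\mapsto L'\cap T$. Since $G\subseteq F$, no member of $\mathcal Y_1$ is sent to the pivot. We obtain a finite sum of $Z$-sums of pieces. For each piece there is a finite $E\subseteq T$ such that its holes lie in the clopen set
$$\Gamma'=\{G'\in\Gamma_G\mid G'\cap E\ne G\cap E\}.$$
By Proposition 9, we have $\pi<\pi(G)<\gamma$ on $\Gamma'\cap\mathcal G_j$. The induction hypothesis therefore gives
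$$\mathrm{rk}(\mathcal Y_1)\le(\gamma-1)(b_{j-1}+2)+1.$$

By Corollary 1, $\mathrm{rk}(\mathcal U)\le\gamma(b_{j-1}+2)-1$. Proposition 2(d) proves the claim. □

Now take a subclass as in $(*_j)$. For each member $F$, apply the claim to the members contained in $F$, with $\Gamma$ the family of all sets and $\gamma=\gamma_0$. (For infinite $\rho(S)$, use any ordinal exceeding all values of $\pi$.) Proposition 2(d) gives $(*_j)$. ∎

## 7 Recursive Reductions for Figures

**Definition 11** A set $S$ of forms is *$r$-tame* if $\{P_s\mid s\in S\}$ has an $r$-cover in which every listed set, at every depth, is presented as $\{x\mid(\ell_1(x),\dots,\ell_m(x))\ge_{lex}0\}$ with *integer* forms $\ell_i$. It is *tame* if it is $r$-tame for some $r$.

Finite sets are $0$-tame.

**Theorem 4** *Let $S$ be $r$-tame, and let $\mathcal L$ be a learnable class of $(S,k)$-figures in $Z^m$. Then $\mathcal L\le^{\mathbf{TxtEx}}\mathcal L^Q$ for*
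$$Q=(INIT,\ HALF^{(k+1)(m+1)(r+1)}).$$

PROOF. We construct a cover and apply Theorem 2.

First let $P$ be given by $d$ integer forms. We show by induction that $\mathrm{Up}(P)$ has a $d$-cover. List $\emptyset$ and $Z^m$; this suffices for $d=0$. If $h$ differs from both below $n$, then $c=\min\ell_1(h)$ lies in a computable finite range. Moreover,
$$h=\{\ell_1>c\}\cup(\{\ell_1=c\}\cap h')$$
for some $h'\in\mathrm{Up}(P')$, where $P'$ is given by the remaining forms. Proposition 4(a) and (b) complete the induction.

Next we show, by induction on $r$, that the half-spaces of an $r$-tame set have an $((m+1)(r+1)-1)$-cover. Let $\mathcal K$ be the union of the families $\mathrm{Up}(P)$ over the top-level list. It has an $m$-cover, which settles $r=0$.

For $r>0$, let $X$ consist of the first $n$ points. Suppose that $P_s$ agrees with a listed $P$ on all differences of points of $X$. Then each half-space $h$ with form $s$ agrees on $X$ with $(h\cap X)+P\in\mathcal K$. Hence the half-spaces that differ below $n$ from all of $\mathcal K$ have their forms in an $(r-1)$-tame set, uniformly in $n$. Apply Proposition 4(c).

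Finally, the flats containing a given flat $B$ have an $(m-\dim B)$-cover. Indeed, list $B$; a larger flat that differs from it below $n$ contains one of finitely many computable flats of dimension $\dim B+1$. Starting from $\emptyset$, we get an $(m+1)$-cover of all flats.

There are finitely many Boolean operations on $k$ arguments. Proposition 4 now gives the required cover of all $(S,k)$-figures. ∎

In [JK99], a set $R$ of positive rationals is *$\mathbf{rat}^+$-covering* if it is the range of a recursive increasing map on $Z$, with infimum $0$ and supremum $\infty$. A semi-hull over $R$ with $n$ break points has the form
$$\Big\{(x,y)\in N^2\ \Big|\ y\ge\sum_{i=1}^nb_i\max(0,x-a_i)\Big\},\qquad b_i\in R.$$
An open hull is an intersection of a semi-hull with the mirror image of another.

**Corollary 2** *Let $R$ be $\mathbf{rat}^+$-covering, and let $n,t\ge1$. Let $\mathcal L$ be a learnable class of Boolean combinations of at most $t$ integer translates of semi-hulls or open hulls over $R$, each with at most $n$ break points per side. Then $\mathcal L\le^{\mathbf{TxtEx}}\mathcal L^Q$ for some $Q$ of length $O(tn^2)$.*

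PROOF. Let $R_n$ be the set of sums of at most $n$ elements of $R$. We show that the forms $y-ax$, with $a\in c+R_n$ and denominators cleared, are $n$-tame, uniformly in the rational $c$. This is clear for $n=0$.

For $n>0$, list the sets given by $(y-cx,0)$, $(y-cx,-x)$ and $(-x,y)$. Given finitely many points, we can compute an $\varepsilon>0$ such that, if $a-c\notin[\varepsilon,1/\varepsilon]$, then $P_{y-ax}$ agrees with a listed set on these points. For all other $a$, the largest summand $b$ of $a-c$ lies in the computable finite set $R\cap[\varepsilon/n,1/\varepsilon]$. Then $a\in(c+b)+R_{n-1}$, and induction applies.

Adding negatives and mirror images preserves $n$-tameness. Each member of $\mathcal L$ uses at most $t(2n+2)$ half-planes with the resulting forms. Apply Theorem 4. ∎

## 8 Lower Bounds and the Trichotomy

**Proposition 10** *$\rho(S)\le\mathrm{rk}(ANGLE^S)$. If $\rho(S)=\infty$, then $ANGLE^S$ contains a dense chain.*

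PROOF. We first show that the closure in $[-\infty,\infty]$ of a set $E$ of rationals has $\mathrm{cb}\le\mathrm{rk}(\mathrm{Ch}(E))$. Use induction on the rank. A sum decomposition of $\mathrm{Ch}(E)$ splits $E$ into consecutive pieces. Finite sums cause no increase. In a $Z$-sum, each point strictly between the infimum and the supremum lies in an open interval that meets only finitely many pieces. So only the two ends can have a new rank, as required.

Now let $V$ be a two-dimensional flat through $0$ with $\mathrm{Dir}(V)\ne\emptyset$. Choose rational coordinates $x,y$ on $V$ such that $x$ is the restriction of a form in $S$. Let $E$ be the set of $a$ for which a positive multiple of $ax-y$ is such a restriction. The angles $\{x\ge0,\ y\le ax\}$, for $a\in E$, form a chain of type $E$ in $ANGLE^S$.

The set $\mathrm{Dir}(V)$ consists of two continuous images of the closure of $E$ and the directions $\pm x$. This gives the inequality. If $\mathrm{Dir}(V)$ is uncountable, then $\mathrm{rk}(\mathrm{Ch}(E))=\infty$, so $E$ is not scattered. ∎

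**Theorem 5** *Let $m\ge2$, and let $S$ be a nonempty set of nonzero integer linear forms on $Z^m$, closed under negation.*

*(a) If $\rho(S)$ is finite, then every learnable class of $(S,k)$-figures is $\le_c$-reducible to a $Q$-class. For fixed $m$, the length of $Q$ is polynomial in $k$ and $\rho(S)$.*

*(b) If $\rho(S)$ is an infinite ordinal, then every learnable class of $(S,k)$-figures is $\le_c$-reducible to a scattered chain, and none is complete. However, $ANGLE^S$ is $\le_c$-reducible to no $Q$-class.*

*(c) If $\rho(S)=\infty$, then $ANGLE^S$ is $\le_c$-complete.*

PROOF. The upper bounds follow from Theorem 3 and Proposition 2. A complete class contains a dense chain, so it has rank $\infty$. Proposition 10 gives the last assertion of (b). It also gives (c), because the complete chain of [JKW01] embeds in every dense chain. ∎

**Corollary 3** *$ANGLE^S$ is $\le_c$-reducible to a $Q$-class iff, for every $k$, every learnable class of $(S,k)$-figures is $\le_c$-reducible to a $Q$-class.*

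We now show that the oracle and the bound on $k$ are both needed.

**Proposition 11** *There is a planar $S$ with $\rho(S)=1$ such that $ANGLE^S\not\le^{\mathbf{TxtEx}}\mathcal L^Q$ for all $Q$.*

PROOF. List all triples $(\Theta,\Psi,Q)$. The angles $\{x\ge0,\ y\le ax\}$ with rational $a\in[i,i+1)$ form a dense chain. So the $i$-th triple violates Definition 1 on one of them, say with slope $a_i$. Let $S$ consist of $\pm x$ and the forms $\pm(a_ix-y)$, with denominators cleared. Since $a_i\to\infty$, we have $\rho(S)=1$. ∎

Fix $s\in S$, and rescale it so that it maps $Z^m$ onto $Z$.

**Definition 12** $STRIP_r$ consists of the sets $\{x\mid s(x)\notin I_1\cup\dots\cup I_t\}$ with $1\le t\le r$. Here $I_1<\dots<I_t$ are nonempty, non-adjacent finite intervals of $N$. The last has odd size, and the others have even size. Put $STRIP=\bigcup_rSTRIP_r$.

**Theorem 6** *$STRIP_r$ is a learnable class of $(S,2r)$-figures of rank at least $r$. The class $STRIP$ is learnable and has rank $\infty$, but it is not complete.*

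PROOF. We may identify the members with cofinite subsets of $Z$. The part of a member in $[0,\max I_t+1]$ is a tell-tale, since the interval of odd size must come last. So $STRIP$ is learnable. Each member has finitely many supersets, so $STRIP$ is not complete.

Let $f$ be a continuous injection of $STRIP_r$ into a chain. Let $H$ be a union of at most $r-d$ non-adjacent intervals of even size, and let $a>\max H+1$. Let $\mathcal X_d(H,a)$ consist of the members that omit exactly $H$ and at most $d$ further intervals, all in $[a,\infty)$. We claim that $f(\mathcal X_d(H,a))$ contains a copy of $(\omega^*)^d$.

Let $F_i$ omit $H\cup[a,a+2i]$. The $F_i$ form a decreasing chain, which settles $d=1$. For $d>1$, put $H_i=H\cup[a,a+2i+1]$. All members of $\mathcal X_{d-1}(H_i,a')$ are proper subsets of $F_i$. For large $a'$, they all contain any prescribed finite subset of $F_{i+1}$. So, for large $a'$, $f$ sends them strictly between $f(F_{i+1})$ and $f(F_i)$. The claim follows by induction.

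The order $(\omega^*)^r$ does not embed in any $k\times Z^{r-1}$. This is clear for $r=1$. For $r>1$, almost all blocks $(\omega^*)^{r-1}$ would go into one copy of $Z^{r-1}$. A block between two of these would then embed in some $k'\times Z^{r-2}$. Hence $\mathrm{rk}(STRIP_r)\ge r$.

For $STRIP$, run the same argument without the bound $d$. Each $\mathcal X(H,a)$ then contains a member $F_1$, one subclass of the same form sent above $f(F_1)$, and another sent below. Iterating produces a dense suborder. ∎

Thus, for each fixed tame $S$, the worst-case number of components needed for learnable classes of $(S,k)$-figures is $\Theta(k)$.

## 9 The Least Class Beyond the Hierarchy

Theorem 6 shows that a class can escape all scattered chains without being complete. One class accounts for every such escape.

*Nodes* are finite sequences over $N$, and each node counts as an extension of itself. Call $\nu$ an *upper node* of $\sigma$ if $\nu=\sigma$ or $\sigma$ extends $\nu0$. Let $U_n(\sigma)$ consist of the upper nodes $\nu$ of $\sigma$, together with all extensions of $\nu i$ for these $\nu$ and $i>n$.

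**Definition 13** $TREE$ consists of the languages $L_\tau=\{\langle\sigma,n\rangle\mid\tau\in U_n(\sigma)\}$.

**Theorem 7** *$TREE$ is learnable and is not complete. For every learnable $\mathcal L$, exactly one of the following holds: $\mathcal L$ is $\le_c$-reducible to a scattered chain, or $TREE\le_c\mathcal L$.*

PROOF. If $\tau\in U_n(\sigma)$, then $U_n(\tau)\subseteq U_n(\sigma)$. This is clear if $\tau$ is an upper node of $\sigma$. Otherwise $\tau$ extends some $\nu i$ as above, and each upper node of $\tau$ either extends $\nu i$ or is an upper node of $\sigma$.

It follows that the sets $U_n(\sigma)$ give a base of neighborhoods of $L_\sigma$. Also, $L_\sigma\subseteq L_\nu$ iff $\nu$ is an upper node of $\sigma$. Each member therefore has finitely many supersets, so $TREE$ is not complete. The set $U_0(\sigma)$ contains no extension of $\sigma0$. Hence $\{\langle\sigma,0\rangle\}$ is a tell-tale for $L_\sigma$, and $TREE$ is learnable.

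A continuous injection into a chain sends all extensions of $\sigma0$ below $\sigma$. For large $i$, it sends all extensions of $\sigma i$ above $\sigma$. Iterating gives a dense suborder, so $\mathrm{rk}(TREE)=\infty$. The two alternatives are thus exclusive.

Let $\mathcal Y$ be any class of rank $\infty$. The members having a neighborhood of rank less than $\infty$ form an open subclass $\mathcal O$. By Proposition 2(d), $\mathrm{rk}(\mathcal O)<\infty$, and so $\mathrm{rk}(\mathcal Y-\mathcal O)=\infty$. By Proposition 2(d) again, some $F\in\mathcal Y-\mathcal O$ has $\mathrm{rk}(\mathcal Y\cap{\downarrow}F)=\infty$. Call such an $F$ a *splitting member* of $\mathcal Y$.

Suppose $\mathrm{rk}(\mathcal L)=\infty$. List the nodes so that parents precede children, and assign the class $\mathcal L$ to the root. At a node $\sigma$ with assigned class $\mathcal Y_\sigma$, remove the finitely many languages chosen earlier. By Proposition 2(e), the remainder has a splitting member $F_\sigma$. Put
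$$\mathcal Y_{\sigma0}=\mathcal Y_\sigma\cap{\downarrow}F_\sigma,\qquad\mathcal Y_{\sigma i}=\mathcal Y_\sigma\cap[F_\sigma\cap\{0,\dots,i\}]\quad(i>0).$$
All these classes have rank $\infty$, so the construction continues.

The map $L_\sigma\mapsto F_\sigma$ is injective. If $x\in F_\sigma$, then $x\in F_\nu$ for each upper node $\nu$ of $\sigma$. Hence $x\in F_\tau$ for all $\tau\in U_x(\sigma)$, and the map is continuous. ∎

## 10 Conclusions

For figures built from boundedly many half-spaces, and for reductions with oracles, the slopes decide whether the $Q$-hierarchy bounds all learnable classes. Unions, complements, translations and higher dimensions may lengthen $Q$, but they never lead out of the hierarchy unless angles already do. For tame slopes the reductions are recursive and the worst-case length is linear.

We have not determined the optimal $Q$ for individual classes. Two further questions remain. Can the polynomial in Theorem 3 be made linear in $k$? Can the oracle be removed for effectively given slopes with irrational limits?
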